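# Privacy Dispersion: The Second-Order Limit of Independent Noise, and Why Low-Variance Cactus Mechanisms Miss It

Claude

*Autonomous unpublished manuscript*

## Abstract

When $n$ scalar queries are answered with independent noise of bounded cost, the best differential privacy parameter $\varepsilon$ grows like $n\,\mathrm{KL}^\star$. Here $\mathrm{KL}^\star$ is the minimax Kullback–Leibler divergence approached by the cactus mechanisms of Alghamdi et al. We determine the next term. For power costs, fixed $\delta<1/2$ and non-adaptive queries, the optimum over all memoryless schemes is $n\,\mathrm{KL}^\star+\sqrt{nV^\star}\,Q^{-1}(\delta)+o(\sqrt n)$, with a single-letter *dispersion* $V^\star$.

For quadratic cost, minimizing the divergence does not reach this limit when the noise level $\sigma$ is small compared with the sensitivity $s$. As $s/\sigma\to\infty$, we have $V^\star\to1/2$. In contrast, every mechanism chosen independently of $n$, including every exact KL minimizer, pays for a dispersion of at least $(\log(s/\sigma))^{1/2-o(1)}$. The $\sqrt n$ term can therefore be reduced by an unbounded factor. In the same regime, adaptive queries raise the optimal $\varepsilon$ by order $\sqrt n$.

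## 1 Introduction

The privacy of a noisy answer is governed by one random variable. Suppose that a real query changes by $a$ between two neighboring datasets, and is released after adding noise $Z\sim P$ with density $p$. The *privacy loss* is

$$L_P(a,Z):=\log\frac{p(Z)}{p(Z-a)}.$$

Write $D_P(a)$ for its mean, which is a KL-divergence, and $V_P(a)$ for its variance. Losses add under composition. A sequence of $n$ releases is $(\varepsilon,\delta)$-differentially private (DP) [2] exactly when the total loss $S$ satisfies

$$\mathbb E\big[(1-e^{\varepsilon-S})_+\big]\le\delta \tag{1}$$

for every allowed choice of queries.

Guided by the law of large numbers, Alghamdi, Asoodeh, Calmon, Kosut, Sankar and Wei [1] proposed choosing the mechanism $W$ by solving

$$\mathrm{KL}^\star:=\inf_W\mathrm{KL}(W),\qquad \mathrm{KL}(W):=\sup_{|x-x'|\le s}D\big(W(x)\,\|\,W(x')\big), \tag{2}$$

under a constraint on the cost of the noise. They proved that additive noise attains the infimum, and they approached it with explicit *cactus mechanisms*.

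We ask how much a solution of (2) can be improved. For a fixed noise and shift, the central limit theorem suggests $\varepsilon\approx nD_P(a)+\sqrt{nV_P(a)}\,Q^{-1}(\delta)$, where $Q$ is the standard normal tail. A solution of (2) can have many worst-case shifts with the same mean, and the adversary picks one with large variance. A designer who knows $n$ can lower the mean at those shifts by order $n^{-1/2}$, at the expense of the others. This replaces the largest variance by an average, and the two can be very far apart.

We prove three results, each for fixed $\delta\in(0,1/2)$ and for mechanisms that use independent randomness in each round.

1. For every power cost and non-adaptive queries, we find the optimal $\sqrt n$ term (Theorem 1). The converse allows mechanisms that are non-additive, differ between rounds, and depend on $n$ and $\delta$.
2. For quadratic cost and large $s/\sigma$, no fixed mechanism attains this term. Neither does any solution of (2) that is accurate to $o(n^{-1/2})$. Their $\sqrt n$ coefficient is too large by a factor of at least $(\log(s/\sigma))^{1/4-o(1)}$ (Theorem 2).
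3. For quadratic cost and large $s/\sigma$, the optimal $\varepsilon$ for adaptive queries exceeds the non-adaptive optimum by $\Theta(\sqrt n)$ (Theorem 3).

### 1.1 Related Work

The value (2) was given an operational meaning as *privacy capacity* in [3]; see also the survey [4]. That is a first-order result. Normal and saddle-point approximations [5, 6, 7] refine the analysis of a given mechanism, without optimizing over mechanisms.

The closest work on design is by Gilani et al. [8]. They numerically minimize a Rényi divergence whose order is tuned to $n$. Our achievability proof uses their objective, and our adaptive upper bound uses the moments accountant [9]. We add the second-order value, a matching converse, and a proof that KL minimizers fall short of it. Our smoothing kernel is modeled on the staircase mechanism [10].

The term *dispersion* comes from channel coding [11]. Perturbing a first-order optimizer by $n^{-1/2}$ to balance several worst cases appears in Polyanskiy's analysis of compound channels with finite alphabets [12]. Here the alphabets are continuous, and we assume neither uniqueness nor smoothness of the optimizer.

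Dong, Durfee and Rogers [13] separated adaptive from non-adaptive composition for exponential mechanisms. The strategy behind Theorem 3 is an instance of the timid/bold idea of Wagner, Shende and Altuğ [14].

### 1.2 Notation

Logarithms are natural, and $T_aP$ is the law of $Z+a$ when $Z\sim P$. For any law $P$ we set $D_P(a):=D(P\|T_aP)$. The letter $\mu$ denotes a probability measure on the shifts $[-s,s]$. Under $\mu\otimes P$, the variables $A\sim\mu$ and $Z\sim P$ are independent, and $L:=L_P(A,Z)$. We abbreviate $K:=\mathrm{KL}^\star$ and $z:=Q^{-1}(\delta)>0$.

## 2 The Second-Order Limit

### 2.1 Assumptions and Definitions

Fix $\alpha,s,C>0$. A Markov kernel $W$ on $\mathbb R$ is *admissible* if $\mathbb E_{Y\sim W(x)}|Y-x|^\alpha\le C$ for every $x$. The infimum in (2) is over admissible kernels.

A *scheme* is a list of admissible kernels $W_1,\dots,W_n$, run with independent randomness. Noise that is correlated across rounds lies outside this model, as it does in [1].

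In round $i$, an analyst asks a query whose values $x_i,x_i'$ on two neighboring datasets satisfy $|x_i-x_i'|\le s$. A *non-adaptive* analyst fixes the queries in advance. An *adaptive* analyst may use earlier outputs. Either may use random coins, which are included in the transcript.

Let $\varepsilon_n(W_1,\dots,W_n;\delta)$ be the least $\varepsilon$ for which the transcript is $(\varepsilon,\delta)$-DP against all non-adaptive analysts. Let $\varepsilon_n^\star(\delta)$ be its infimum over schemes. Define $\varepsilon_n^{\rm ad}(\delta)$ as the same infimum for adaptive analysts.

The feasible and optimal noise laws are

$$\mathscr P:=\{P:\mathbb E_P|Z|^\alpha\le C\},\qquad \mathscr O:=\Big\{P\in\mathscr P:\sup_{|a|\le s}D_P(a)=K\Big\}.$$

By [1, Theorem 1], $\mathscr O$ is nonempty and its members have densities. These densities are positive almost everywhere, since all translates of such a law are equivalent.

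**Definition 1.** Put $\kappa(\mu):=\inf_{P\in\mathscr P}\int D_P\,d\mu$. Let $\mathscr M$ be the set of even $\mu$ with $\kappa(\mu)=K$, which we call *least favorable*. The *privacy dispersion* is

$$V^\star:=\inf_{P\in\mathscr O}\ \sup_{\mu\in\mathscr M}\int V_P(a)\,d\mu(a).$$

Lemmas 2 and 3 show that $\mathscr M$ is nonempty and $V^\star$ is finite.

### 2.2 Optimal Privacy to Second Order

**Theorem 1.** *Fix $\alpha,s,C>0$ and $\delta\in(0,1/2)$. As $n\to\infty$,*

$$\varepsilon_n^\star(\delta)=n\,\mathrm{KL}^\star+\sqrt{nV^\star}\,Q^{-1}(\delta)+o(\sqrt n), \tag{3}$$

$$\varepsilon_n^{\rm ad}(\delta)\le n\,\mathrm{KL}^\star+\sqrt{2nV^\star\log(1/\delta)}+o(\sqrt n). \tag{4}$$

*Both upper bounds are achieved by i.i.d. additive noise whose law depends on $n$ and $\delta$.*

*Proof sketch.* A very small amount of staircase-like noise caps every privacy loss at $O(\log n)$. This makes the normal approximation uniform over schemes, and it also shows that optimal losses have exponential tails. For the converse, the analyst draws shifts from least favorable distributions. For achievability, we minimize a Rényi divergence of order $1+\Theta(n^{-1/2})$ and evaluate the minimum by duality. Appendix A has the details. ∎

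## 3 Second-Order Suboptimality of the Cactus

**Theorem 2.** *Let $\alpha=2$ and $C=\sigma^2$. For every $\eta>0$ there is $\rho_0$ such that the following hold whenever $s/\sigma\ge\rho_0$.*

*(a) $|V^\star-\tfrac12|\le\eta$.*

*(b) Let $W^{(n)}$ be admissible mechanisms. Suppose that either $W^{(n)}$ does not depend on $n$, or $\mathrm{KL}(W^{(n)})\le\mathrm{KL}^\star+o(n^{-1/2})$. Then for every $\delta\in(0,1/2)$,*

$$\liminf_{n\to\infty}\frac{\varepsilon_n(W^{(n)},\dots,W^{(n)};\delta)-n\,\mathrm{KL}^\star}{\sqrt n}\ \ge\ \Big(\log\frac s\sigma\Big)^{1/4-\eta}Q^{-1}(\delta).$$

*Proof sketch.* Take $\sigma=1$. Every optimal density is close to a Gaussian spike standing on a flat floor of height $s^{-3}$. A typical least favorable shift moves the spike onto the floor. The centered loss is then close to $(1-N^2)/2$ with $N$ standard normal, which gives (a).

The tail of the spike meets the floor at a radius $R\approx\sqrt{2\log s}$. Exact optimality forces some least favorable shifts to lie no more than slightly beyond $R$. At these shifts, the loss drops by at least $R$ with probability at least $R^{-1-o(1)}$. Its variance is therefore at least $R^{1-o(1)}$, which gives (b). Appendix B has the details. ∎

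**Remark 1.** The accuracy $o(n^{-1/2})$ in (b) cannot be relaxed to $O(n^{-1/2})$, because the noise achieving (3) has that accuracy. For additive noise, the proof of (b) repeats one query $n$ times, which is the composition model of [1]. The improved noise in (4), on the other hand, withstands adaptive queries. For each fixed $\delta$, the unbounded improvement over cactus noise thus holds for repeated, non-adaptive and adaptive queries alike.

**Remark 2.** We have not made $\rho_0$ explicit, and the factor grows slowly. Theorem 2 makes no claim about the particular variances used in the experiments of [1].

## 4 The Price of Adaptive Queries

For Gaussian or Laplace noise, the largest shift dominates all others, so adaptivity gains nothing. This fails for optimal noise.

**Theorem 3.** *Let $\alpha=2$ and $C=\sigma^2$, with $s/\sigma$ larger than an absolute constant. For every $\delta\in(0,1/2)$,*

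$$\liminf_{n\to\infty}\frac{\varepsilon_n^{\rm ad}(\delta)-\varepsilon_n^\star(\delta)}{\sqrt n}>0.$$

The proof is in Appendix C. Together with (4), it shows that the difference is $\Theta(\sqrt n)$. We do not determine the exact adaptive coefficient.

## Appendix A. Proof of Theorem 1: Privacy Dispersion

Besides the Berry–Esseen theorem, we use three standard facts.

- Every $f$-divergence is jointly convex, obeys data processing, and is jointly lower semicontinuous under weak convergence [15].
- The Donsker–Varadhan inequality states that $\mathbb E_{\nu'}f\le D(\nu'\|\nu)+\log\mathbb E_\nu e^f$.
- Let $X$ be compact and convex, and let $Y$ be convex. If a real function on $X\times Y$ is continuous and affine in $x$ and convex in $y$, then $\max_x\inf_y=\inf_y\max_x$ [16].

### A.1 Auxiliary Lemmas

Call a law *$M$-regular* if it has a positive density with $p(x)\le e^Mp(x')$ whenever $|x-x'|\le s$. Such laws form a convex set and satisfy $|L_P|\le M$. For them, $a\mapsto\mathbb E f(L_P(a,Z))$ is continuous for every continuous $f$, because translation is continuous in $L^1$.

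**Lemma 1 (Smoothing).** *There are even densities $k_M$, $M\ge2$, tending weakly to the point mass $\delta_0$, and an exponentially decaying function $\Delta(M)$, with the following properties for all $P\in\mathscr P$.*

*(a) $P*k_M$ is $M$-regular, and its cost exceeds that of $P$ by at most $\Delta(M)$. For $\alpha=2$, one may take $\Delta(M)=16s^2e^{-2M/3}$.*

*(b) Put $r(M):=M\Delta(M)/C$. For large $M$, there is an $M$-regular $P^{[M]}\in\mathscr P$, within total variation $\Delta(M)/C$ of $P*k_M$, such that on $[-s,s]$*

$$D_{P^{[M]}}\le D_{P*k_M}+r(M)\le D_P+r(M).$$

*In particular, for every $\mu$,*

$$\int D_{P*k_M}\,d\mu\ge\kappa(\mu)-r(M). \tag{5}$$

*Proof.* Let $\rho=e^{-M/(1+\alpha)}$ and

$$k_M(x)\propto\max\big\{e^{M-2}\mathbf 1_{\{|x|\le s\rho\}},\ e^{-|x|/s}\big\}.$$

This density is $M$-regular, and convolution preserves that property. Its normalizer is at least $2s\rho e^{M-2}$, so its $\alpha$-th absolute moment is at most

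$$(s\rho)^\alpha\big[(1+\alpha)^{-1}+e^2\Gamma(1+\alpha)\big].$$

Part (a) follows from subadditivity of $|x|^\alpha$ when $\alpha\le1$, and from Minkowski's inequality when $\alpha>1$. For $\alpha=2$, the second moments add.

For (b), take $P^{[M]}=((1-\gamma)P+\gamma\delta_0)*k_M$ with $\gamma=\Delta(M)/C$. Then use convexity and data processing. ∎

**Lemma 2 (Duality).** *The function $\kappa$ is upper semicontinuous with maximum $K$, and $\mathscr M$ is nonempty and compact. If $P\in\mathscr O$ and $\mu\in\mathscr M$, then $D_P=K$ holds $\mu$-a.e.*

*Proof.* By Lemma 1(b), the infima defining $\kappa(\mu)$ and $K$ may be restricted to regular laws. Thus $\kappa$ is an infimum of continuous affine functions, and the minimax theorem gives $\max\kappa=K$. Since $\kappa$ is concave and invariant under reflection, it has an even maximizer. The last claim follows from $D_P\le K$ and $\int D_P\,d\mu\ge K$. ∎

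**Lemma 3 (Tails).** *If $P\in\mathscr P$ has a positive density and $\int D_P\,d\mu<\infty$, then under $\mu\otimes P$,*

$$\mathbb E(L-M-1)_+\le\int(D_P-D_{P*k_M})\,d\mu,\qquad \Pr(L<-y)\le e^{-y}. \tag{6}$$

*Consequently, $V^\star<\infty$.*

*Proof.* Let $f(y)=y\log y$ for $y\le e^M$, continued by its tangent $(M+1)y-e^M$. This function is convex, and

$$f(y)\le y\log y-y(\log y-M-1)_+.$$

For an $M$-regular law and its shift, the $f$-divergence equals the KL-divergence. Data processing therefore gives the first inequality. The second follows from $\mathbb Ee^{-L}=1$.

For $P\in\mathscr O$ and $\mu\in\mathscr M$, (5) bounds the first right-hand side by $r(M)$. So $L$ has uniformly exponential tails. ∎

**Lemma 4 (Variance in the limit).** *Suppose that regular laws $P_j$ converge weakly to $P\in\mathscr O$, and that $a_j\to a$ in $[-s,s]$. If $D_P(a)=K$ and $\limsup D_{P_j}(a_j)\le K$, then $\liminf V_{P_j}(a_j)\ge V_P(a)$.*

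*Proof.* Lower semicontinuity gives $D_{P_j}(a_j)\to K$. Let $L_j$ and $L_\infty$ be the losses of $(P_j,a_j)$ and $(P,a)$. Take $g\in C_c^2(\mathbb R)$ with $0\le g(l)\le l^2$.

For large $B$, the function $y\,g(\log y)+By\log y$ is convex. Lower semicontinuity of its divergence gives $\liminf\mathbb Eg(L_j)\ge\mathbb Eg(L_\infty)$. The supremum over $g$ gives $\liminf\mathbb EL_j^2\ge\mathbb EL_\infty^2$. ∎

**Lemma 5 (Reduction to additive noise).** *To each admissible $W$ one can assign $P\in\mathscr P$, with $\sup_{|a|\le s}D_P(a)\le\mathrm{KL}(W)$, so that the following holds. If $(W_i)$ is $(\varepsilon,\delta)$-DP in either model, then so is the additive scheme $(P_i*k_M)$, for every $M$.*

*Proof.* We use the averaging of [1, Appendix A]. Let $U$ be uniform on $[-N,N]$, and let $W^N(x)$ be the law of $Y-U$, where $Y\sim W(x+U)$. Then $W^N(0)\in\mathscr P$ and $\mathrm{KL}(W^N)\le\mathrm{KL}(W)$. Also

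$$\|W^N(x)-T_xW^N(0)\|_{\rm TV}\le|x|/N.$$

The set $\mathscr P$ is weakly compact, so $W^N(0)\to P\in\mathscr P$ along a subsequence. Lower semicontinuity gives the bound on $D_P$.

Convolution with a fixed density turns weak convergence into convergence in total variation. Hence $W^N(x)*k_M\to T_x(P*k_M)$ in total variation, uniformly for $|x|\le s$.

Against additive noise, it suffices to consider queries $(0,a_i)$. An analyst can simulate $W_i^N*k_M$ from $W_i$ by randomly shifting the query and post-processing the answer. Let $N\to\infty$ in each of the $n$ rounds. ∎

**Lemma 6 (Normal approximation).** *Let $S$ be a sum of independent variables bounded in absolute value by $M\ge1$. The least real $\varepsilon$ satisfying (1) is $\mathbb ES+z\sqrt{\operatorname{Var}S}+O_\delta(M)$.*

*Proof.* The left side of (1) equals $\Pr(S-E>\varepsilon)$, where $E$ is an independent standard exponential. Put $v=\operatorname{Var}S+1$. By Berry–Esseen, $S-E$ is within Kolmogorov distance $3M/\sqrt v$ of the normal law with the same mean and variance.

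If $3M/\sqrt v\le\delta/2$, use the Lipschitz continuity of $Q^{-1}$ on $[\delta/2,3\delta/2]$. Otherwise $\sqrt v=O_\delta(M)$, and Chebyshev's inequality suffices. ∎

From now on, $M_n$ is a constant multiple of $\log n$, chosen so that $r(M_n)\le n^{-2}$ for large $n$.

### A.2 Achievability

Fix $t>0$ and put $\theta=t/\sqrt n$. For $M_n$-regular $P\in\mathscr P$, define

$$\begin{aligned}\Phi_P(a)&:=\frac{\mathbb Ee^{\theta(L_P(a,Z)-K)}-1}{\theta}\\&=D_P(a)-K+\frac\theta2\,\mathbb E(L_P(a,Z)-K)^2+O(\theta^2M_n^3).\end{aligned} \tag{7}$$

This is convex in $P$. By the minimax theorem and symmetry, there is an even $\mu_n$ with

$$J_n:=\inf_P\max_a\Phi_P(a)=\inf_P\int\Phi_P\,d\mu_n.$$

Since $\Phi_P\ge D_P-K$, we have $J_n\ge0$. Substituting $P^{[M_n]}$ for an arbitrary $P\in\mathscr P$ then gives

$$\kappa(\mu_n)\ge K-O(\theta M_n^2). \tag{8}$$

By Lemma 2, every limit point of $(\mu_n)$ lies in $\mathscr M$.

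Fix $P\in\mathscr O$ and a subsequence along which $\mu_n\to\mu$. Let $L_n$ be the loss under $\mu_n\otimes P^{[M_n]}$. The density of $P^{[M_n]}$ tends to $p$ in $L^1$. Whenever $a_n\to a$, its loss at $a_n$ therefore converges in law to $L_P(a,Z)$. It follows that $L_n$ converges in law to the loss under $\mu\otimes P$.

By (5), (6) and (8), $\mathbb E(L_n-y-1)_+\le O(\theta M_n^2)+r(y)$ for all large $y$. The left side vanishes for $y\ge M_n$. Integrating over $y\ge y_0$ gives

$$\tfrac12\mathbb E(L_n-y_0-1)_+^2\le O(\theta M_n^3)+\int_{y_0}^\infty r(y)\,dy.$$

Together with the lower tail in (6), this makes $L_n^2$ uniformly integrable. Hence $\mathbb E(L_n-K)^2\to\int V_P\,d\mu$.

Now substitute $P^{[M_n]}$ in (7) and integrate against $\mu_n$. The subsequence and $P\in\mathscr O$ were arbitrary, so $J_n\le\theta V^\star/2+o(\theta)$. Choose an $M_n$-regular $P_n\in\mathscr P$ with

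$$\max_a\Phi_{P_n}(a)\le\theta V^\star/2+o(\theta). \tag{9}$$

For non-adaptive shifts $a_i$, use Lemma 6, the inequality $z\sqrt v\le\theta v/2+z^2/(2\theta)$, and then (7) and (9):

$$\begin{aligned}\varepsilon&\le\sum_i\Big(D_{P_n}(a_i)+\frac\theta2V_{P_n}(a_i)\Big)+\frac{z^2}{2\theta}+O(M_n)\\&\le nK+\sqrt n\Big(\frac{tV^\star}2+\frac{z^2}{2t}+o(1)\Big).\end{aligned}$$

For adaptive shifts, successive conditioning and (9) give $\mathbb Ee^{\theta(S-nK)}\le e^{t^2V^\star/2+o(1)}$. The left side of (1) is at most $\Pr(S>\varepsilon)$. Markov's inequality therefore gives the same bound on $\varepsilon$, with $2\log(1/\delta)$ in place of $z^2$. Optimizing over $t$ proves both upper bounds.

### A.3 Converse

By Lemma 5, we may assume that round $i$ adds noise $P_i'=P_i*k_{M_n}$ with $P_i\in\mathscr P$. Call a law $P'$ of this form *good* if $\max_aD_{P'}(a)\le K+n^{-1/4}$.

Every sequence of good laws with $n\to\infty$ has a weak limit point, and lower semicontinuity places that point in $\mathscr O$. Lemmas 2 and 4 and Fatou's lemma then show that, uniformly over good laws,

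$$\sup_{\mu\in\mathscr M}\int V_{P'}\,d\mu\ge V^\star-o(1).$$

The *baseline analyst* acts as follows.

- In a good round, it draws $a_i$ independently from a $\mu_i\in\mathscr M$ that nearly attains this supremum. The loss has variance at least $V^\star-o(1)$. By (5), its mean is at least $K-n^{-2}$.
- In any other round, it uses a shift whose mean loss exceeds $K+n^{-1/4}$.

If $B$ rounds are not good, Lemma 6 gives

$$\varepsilon\ge nK+Bn^{-1/4}+z\sqrt{(n-B)(V^\star-o(1))_+}-O(M_n).$$

Since $\sqrt{n-B}\ge\sqrt n-B/\sqrt n$, this is at least $nK+z\sqrt{nV^\star}-o(\sqrt n)$. ∎

## Appendix B. Proof of Theorem 2: Suboptimality of KL Minimizers

Rescale so that $\sigma=1$. Fix $P\in\mathscr O$ and $\mu\in\mathscr M$, and put $u=\log p$. In Steps 1–7, limits are taken as $s\to\infty$, uniformly in these choices. The letter $c$ denotes an absolute constant that may change between occurrences.

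**Step 1: The spike and the floor.** Let $\varphi$ be the $N(0,1/3)$ density, and let $\omega(x)=\frac{3x^2}{2s^3}\mathbf 1_{\{|x|\le s\}}$. We claim that

$$K=3\log s-\tfrac12\log\tfrac{2\pi e}3+o(1),\quad \|p-\varphi\|_1\to0,\quad s^3p\to1\text{ in }\omega\text{-probability}. \tag{10}$$

For the upper bound on $K$, take the density $q(x)\propto e^{-(|x|-s)_+/\sqrt s}$. Set $p'=(1-\gamma)\varphi+\gamma q$, where $\gamma\int x^2q=2/3$. This law is feasible, and $\gamma q=(1+o(1))s^{-3}$ on $[-s,s]$.

By concavity, the entropy of $p'$ is at least $\frac12\log\frac{2\pi e}3-o(1)$. Since $\log q$ is $s^{-1/2}$-Lipschitz,

$$-\mathbb E_{p'}\log p'(Z-a)\le3\log s+o(1)\qquad(|a|\le s).$$

Subtracting the entropy gives the upper bound.

For the lower bound, let $\tilde\omega=p*\omega$. Then $\tilde\omega(x)\le\frac{3(|x|+1)^2}{2s^3}$, and averaging over shifts gives

$$K\ge\int D_P\,\omega=\mathbb Eu(Z)+3\log s-\int\tilde\omega\log(s^3p). \tag{11}$$

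This splitting is legitimate, because $\int\tilde\omega\,u_+\le\sup\tilde\omega$ and $\mathbb E(-u(Z))_+\le\mathbb E[Z^2+e^{-Z^2}/p(Z)]\le c$.

Let $v_1$ and $v_2$ be the contributions of $|Z|\le\sqrt s$ and $|Z|>\sqrt s$ to $\mathbb EZ^2$. Let $\psi$ be the density proportional to the function equal to $e^{-3x^2/2}$ on $|x|\le\sqrt s$ and to $x^{-2}$ elsewhere. Then $\|\psi-\varphi\|_1\to0$, and

$$\mathbb Eu(Z)=D(p\|\psi)-\tfrac32v_1-\tfrac12\log\tfrac{2\pi}3+o(1). \tag{12}$$

The set $|x|\le\sqrt s$ has $\tilde\omega$-mass $\beta_0=o(1)$, and $\int\tilde\omega\,s^3p\le6$. By Jensen's inequality, this set contributes at most $\beta_0\log(6/\beta_0)=o(1)$ to the last integral in (11).

On its complement, write $-\log y=1-y+g(y)$, where $g(y)=y-1-\log y\ge0$. This gives

$$-\int\tilde\omega\log(s^3p)\ge1-\tfrac32v_2+\int_{|x|>\sqrt s}\tilde\omega\,g(s^3p)-o(1).$$

Since $v_1+v_2\le1$, the resulting lower bound on $K$ matches the upper bound. It also forces both $D(p\|\psi)$ and the last integral to tend to zero. Pinsker's inequality and $\|\tilde\omega-\omega\|_1\le c/s$ now give (10).

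Define $F(b):=\mathbb Eu(Z+b)=F(0)-D_P(-b)$. By (12), $\mathbb E|u(Z)|\le c$. Using $u(Z+b)\le u(Z)+p(Z+b)/p(Z)$, we record

$$|F(0)|\le c,\qquad \mathbb Eu(Z+b)_+\le c\ \ (b\in\mathbb R),\qquad K+F(b)\ge-c\ \ (|b|\le s). \tag{13}$$

**Step 2: The stationarity equation.** The minimum of $\int D_{P'}\,d\mu$ is a convex, nonincreasing function of the cost budget. A supporting line at budget $1$ gives $\lambda\ge0$ such that

$$\int D_{P'}\,d\mu+\lambda(\mathbb E_{P'}Z^2-1)\ge K \tag{14}$$

for every $P'$ of finite cost.

By scaling and (10), the optimum at any fixed budget $C'$ is $K-\frac32\log C'+o(1)$. Thus $\lambda(C'-1)\ge\frac32\log C'-o(1)$. Taking $C'$ near $1$ on either side shows that $\lambda\to3/2$. Applying (14) to the centered version of $P$ then gives $\mathbb EZ=0$ and $\mathbb EZ^2=1$.

Define

$$h=\mu*p,\qquad H=e^Kh,\qquad w=h/p>0,\qquad m=\mu*u+K+\lambda-1.$$

Equality holds in (14) at $P$. Differentiate along $p(1+tf)$, where $f$ is bounded and $\mathbb Ef(Z)=0$. This is valid because $L$ is integrable, and it gives

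$$\mathbb E\big[f(Z)\,(u-\mu*u-w)(Z)+\lambda f(Z)Z^2\big]=0.$$

So $u-\mu*u-w+\lambda x^2$ is constant almost everywhere. Its $P$-mean is $K-1+\lambda$. Together with Jensen's inequality $\mu*u\le\log h$, this yields

$$u(x)=m(x)-\lambda x^2+w(x),\qquad m\le\log H+c\qquad\text{a.e.} \tag{15}$$

Since $u=\log h-\log w$, it follows that $w+\log w\ge\lambda x^2-K-c$. Hence $w\ge(\frac32-o(1))x^2$ on $\sqrt s\le|x|\le s$. On that set $h/\omega\ge(1-o(1))s^3p$, so (10) gives

$$\|h-\omega\|_1=2\int(\omega-h)_+\to0. \tag{16}$$

As $h$ is the density of $Z+A$ and $\mathbb EZ^2=1$, we also obtain

$$\beta:=\mu\{|a|>s-\sqrt s\}=o(1).$$

**Step 3: Lower bounds on averages of $m$.** Lemma 1(a), (6), (10) and (14) give $\mathbb E(L-M-1)_+\le ce^{-2(M-K)/3}$. Therefore

$$\mathbb Ee^{(L-K)_+/2}\le c. \tag{17}$$

Fix $|b|\le s$ and a Borel set $B$ containing every shift $a$ with $|b-a|>s$. For $a\notin B$, (13) gives $K+F(b-a)\ge-c$. For $a\in B$, the identity $F(b-a)=F(b)-\mathbb EL_P(a,Z+b)$ gives

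$$K+F(b-a)\ge-c-K-\mathbb E\big(L_P(a,Z+b)-K\big)_+.$$

If $\mu(B)>0$, the divergence of $\mu(\cdot\mid B)\otimes T_bP$ from $\mu\otimes P$ is at most $K+\log(1/\mu(B))$. By Donsker–Varadhan and (17),

$$\int_B\mathbb E\big(L_P(a,Z+b)-K\big)_+\,d\mu(a)\le2K\mu(B)+c.$$

Integrating over $a$ gives $\mathbb Em(Z+b)\ge-c-3K\mu(B)$. Here (13) justifies Fubini's theorem. In particular,

$$\mathbb Em(Z+b)\ge\begin{cases}-c-3K,&|b|\le s,\\-c-3K\beta,&|b|\le\sqrt s.\end{cases} \tag{18}$$

Because $w>0$, (15) now implies

$$F(b)\ge-\lambda b^2-c-3K\beta\qquad(|b|\le\sqrt s). \tag{19}$$

**Step 4: Local bounds on $\mu$ and $P$.** Call $a\in[-s,s]$ *tight* if $D_P(-a)=K$. By Lemma 2 and evenness, $\mu$-a.e. shift is tight.

Let $a$ be tight, and suppose that $I=[a-1,a+1]$ has positive mass. Restrict the integral defining $h$ to $I$. Jensen's inequality and (19) give

$$\mathbb E\log h(Z+a)\ge\log\mu(I)-c-3K\beta.$$

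On the other hand, $\mathbb E\log h(Z+a)\le F(a)+\log\mathbb Ew(Z+a)$, and $F(a)=F(0)-K$. Computing $\mathbb Ew(Z+a)$ from (15), we obtain

$$\mu(I)\le ce^{-K+3K\beta}\big(\lambda a^2-K+c-\mathbb Em(Z+a)\big). \tag{20}$$

Every unit interval of positive mass contains a tight point. By (18), (20) and $\beta=o(1)$, each unit interval therefore has mass at most $s^{-1+o(1)}$. It follows that $\beta\le s^{-1/2+o(1)}$, so $K\beta\to0$. Thus (18) and (19) improve to

$$\mathbb Em(Z+b)\ge-c,\qquad D_P(b)\le\lambda b^2+c\qquad(|b|\le\sqrt s). \tag{21}$$

Put $R:=\sqrt{K/\lambda}$, so that $R^2=(2+o(1))\log s$. Apply (20) again, using (21) when $|a|\le\sqrt s$ and the first case of (18) otherwise. For every real $x$, this gives

$$\mu([x,x+1])\le ce^{-K}\big(1+|x|+(x^2-R^2)_+\big). \tag{22}$$

Averaging over $Z$ yields

$$\int_b^{b+1}H\le c(1+b^2)\qquad(b\in\mathbb R). \tag{23}$$

Finally, $p-h=p(1-w)\le pe^{-w}=e^{m-\lambda x^2}$, so $p\le(ce^{-\lambda x^2}+e^{-K})H$. Sum this bound over unit intervals up to $\sqrt s$, and use Chebyshev's inequality beyond. For $y>0$,

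$$\Pr(|Z|>y)\le c(1+y^2)e^{-\lambda y^2}+c\min\{s^{-1},y^{-2}\}. \tag{24}$$

**Step 5: The average variance tends to $1/2$.** By (10), $u(Z)-\log\varphi(Z)\to0$ in probability. By (10) and (16), $u(Z-A)+3\log s\to0$ in probability. Hence $L-K$ converges in law to $(1-N^2)/2$, whose second moment is $1/2$.

The upper tail of $L-K$ is controlled by (17). For the lower tail, Markov's inequality, (23) and (24) give

$$\Pr(L<K-y)\le\Pr(|Z|>y)+e^{-y}\int_{-y}^yH\le ce^{-y/2}+c/s.$$

For $y\ge2K$, (6) gives the bound $e^{-y/2}$. Since $K^3/s\to0$, the third absolute moment of $L-K$ is bounded. Therefore

$$\int V_P\,d\mu=\mathbb E(L-K)^2\to\tfrac12.$$

This proves part (a).

**Step 6: Some least favorable shifts are short.** Put $\tau:=\sqrt{(\log R)/\lambda}$ and fix $\iota\in(0,1)$. We claim that, for large $s$,

$$\mu\big(|a|<R+(1+3\iota)\tau\big)>0. \tag{25}$$

We first note that, almost everywhere,

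$$K+u(x)\le\log\frac{H(x)}R+2\lambda R\,(R+1-x)_+. \tag{26}$$

If $w\ge R$, this follows from $p=h/w$. If $w<R$, then (15) gives $K+u\le\log H+c+R-\lambda(x^2-R^2)$. Now use $x^2-R^2\ge2R(x-R)$ and $c+R+\log R\le2\lambda R$.

Suppose that (25) fails for arbitrarily large $s$, and put $b=R+(1+2\iota)\tau$. We average (26) at $x=Z+b$. Since $e^{-\lambda\tau^2}=1/R$, integrating (24) gives

$$R\,\mathbb E(R+1-b-Z)_+\to0. \tag{27}$$

For the logarithmic term, apply Jensen's inequality to $f(Z)e^{-Z^2}/p(Z)$. For any positive $f$,

$$\mathbb E\log f(Z)\le c+\log\int e^{-x^2}f(x)\,dx. \tag{28}$$

With $f(x)=H(x+b)$, the integral equals

$$\mathbb E\Big[e^K\int e^{-(a-b+Z)^2}\,d\mu(a)\Big]. \tag{29}$$

Summing (22) over unit intervals shows that

$$e^K\int e^{-(a-b+Z)^2/2}\,d\mu(a)\le c\big(R\tau+R|Z|+Z^2\big).$$

When $|Z|\le\iota\tau/2$, the support of $\mu$ lies at distance at least $\iota\tau/2$ from $b-Z$. This event contributes at most $cR\tau e^{-\iota^2\tau^2/8}=o(R)$ to (29). By (24), its complement contributes at most

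$$cR\,\mathbb E\big[(\tau+|Z|)\mathbf 1_{\{|Z|>\iota\tau/2\}}\big]+c=o(R).$$

Thus $\mathbb E\log(H(Z+b)/R)\to-\infty$. With (26) and (27), this gives $K+F(b)\to-\infty$, contradicting (13). The claim follows.

**Step 7: Short tight shifts have large variance.** Let $a$ be tight with $0\le a<R+(1+3\iota)\tau$. By (25) and evenness, such shifts have positive $\mu$-mass. Define

$$G:=\{x:K+u(x+a)-u(x)\ge R\}.$$

The loss at shift $-a$ has mean $K$, so $V_P(-a)\ge R^2P(G)$.

Put $y=(1+4\iota)\tau$ and $b=a-y$, so that $-y\le b\le R-\iota\tau$. Each of the following events has probability tending to one.

- $|Z|\le\iota\tau/2$, by Chebyshev's inequality. On this event, $R^2-(Z+b)^2\ge R\iota\tau/2$.
- $u(Z-y)\le R$, by (13).
- $m(Z+b)\ge-R$. Indeed, (15), (23) and (28) with $f=1+H(\cdot+b)$ give $\mathbb Em(Z+b)_+\le c\log R$. By (21), also $\mathbb E|m(Z+b)|\le c\log R$.

On their intersection, (15) and $K=\lambda R^2$ give, for large $s$,

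$$K+u(Z+b)-u(Z-y)\ge\lambda R\iota\tau/2-2R\ge R.$$

Hence $(T_{-y}P)(G)\to1$. Data processing and (21) now give

$$(1-o(1))\log\frac1{P(G)}-\log2\le D(T_{-y}P\|P)=D_P(y)\le(1+4\iota)^2\log R+c.$$

Therefore $V_P(-a)\ge R^{2-(1+4\iota)^2-o(1)}$. Choose $\iota$ small in terms of $\eta$. For all large $s$, every $P\in\mathscr O$ and $\mu\in\mathscr M$ then satisfy

$$\mu\big\{a:D_P(a)=K,\ V_P(a)\ge(\log s)^{1/2-2\eta}\big\}>0. \tag{30}$$

**Step 8: From variance to privacy.** Fix such an $s$ and let $n\to\infty$. Let $P_n$ be the law that Lemma 5 assigns to $W^{(n)}$, and put $P_n'=P_n*k_{M_n}$. It suffices to bound the privacy parameter of $P_n'$ from below.

Suppose first that $P_n$ is a fixed law outside $\mathscr O$. By lower semicontinuity, some shift has $\liminf D_{P_n'}(a)>K$. Lemma 6 then gives an excess over $nK$ that is at least linear in $n$.

In every remaining case, $\max_aD_{P_n'}(a)\le K+o(n^{-1/2})$. Pass to a subsequence that realizes the lower limit in the theorem and along which $P_n'\to P\in\mathscr O$. Fix $\mu\in\mathscr M$.

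By (5), $\sqrt n\,(D_{P_n'}-K)\to0$ in $L^1(\mu)$. Along a further subsequence, this convergence holds $\mu$-a.e. Choose a point $a$ of convergence in the set (30), and use it in every round. Lemmas 4 and 6 give

$$\begin{aligned}\varepsilon&\ge nD_{P_n'}(a)+z\sqrt{nV_{P_n'}(a)}-O(M_n)\\&\ge nK+\big(z(\log s)^{1/4-\eta}-o(1)\big)\sqrt n.\end{aligned}$$

This proves part (b). ∎

## Appendix C. Proof of Theorem 3: Adaptive Queries

Take $s/\sigma$ large enough that $0<V^\star<1$ and the variance threshold in (30), with $\eta=1/8$, exceeds $2$. We use the good laws and the baseline analyst of Section A.3.

**Step 1: High-variance shifts remain available.** We claim that there is $d>0$ such that, for large $n$, every good $P'$ and every $\mu\in\mathscr M$ satisfy

$$\mu\{V_{P'}>V^\star+1\}\ge d. \tag{31}$$

Otherwise, there are good laws $P_j'\to P\in\mathscr O$ and measures $\mu_j\to\mu\in\mathscr M$ for which these masses tend to zero. By (30), some $a$ in the support of $\mu$ has $D_P(a)=K$ and $V_P(a)>V^\star+1$.

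Lemma 4 applies along every subsequence and to all $a_j\to a$. So there is an open neighborhood $U$ of $a$ on which $V_{P_j'}>V^\star+1$ for all large $j$. But $\liminf\mu_j(U)\ge\mu(U)>0$, a contradiction.

**Step 2: A scheme without a gap must match the baseline.** Put $x=z\sqrt{V^\star}$. Suppose that, along a subsequence, there are adaptively private schemes with $\varepsilon\le nK+(x+o(1))\sqrt n$. By Lemma 5, we may take their noises to be $P_i'=P_i*k_{M_n}$.

Apply Lemma 6 to the baseline analyst. The bounds of Section A.3 show that only $O(n^{3/4})$ rounds fail to be good. They then force the total mean to be $nK+o(\sqrt n)$ and the total variance to be $nV^\star+o(n)$.

Those lower bounds hold round by round. Hence, over each half of the rounds, the sum of $L_i-K$ has mean $o(\sqrt n)$ and variance $nV^\star/2+o(n)$. Moreover, all but $o(n)$ rounds are good and satisfy $\mathbb E(L_i-K)^2\le V^\star+1/2$. Call these rounds *typical*.

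**Step 3: Raising the variance.** In each typical round of the second half, let $U_i=\{V_{P_i'}>V^\star+1\}$. For $\xi\in\{-1,0,1\}$, replace $\mu_i$ by the probability measure

$$\big(1+\xi(\mathbf 1_{U_i}-\mu_i(U_i))\big)\mu_i.$$

By (31), this changes $\mathbb E(L_i-K)^2$ by $\xi$ times a number that is at least $d/2$. The mean of $L_i$ remains $K+O(n^{-1/4})$, because goodness and (5) imply $\int|D_{P_i'}-K|\,d\mu_i=O(n^{-1/4})$.

The second-half sum of $L_i-K$ therefore has mean $(\xi b_n+o(1))\sqrt n$ and variance $(V^\star/2+\xi d_n+o(1))n$, for some real $b_n$ and some $d_n\ge d/5$.

Lemma 6, applied with $\xi=\pm1$, shows that $b_n$ is bounded. Nonnegativity of the variance at $\xi=-1$ shows that $d_n$ is bounded. Pass to a subsequence with $b_n\to b$ and $d_n\to d'>0$.

**Step 4: Choosing after the first half.** Let $Y_n$ be the first-half sum of $L_i-K$, divided by $\sqrt n$. The analyst can compute $Y_n$ from the transcript. All losses are $O(\log n)$, so the central limit theorem applies to each half. In particular, $Y_n$ converges in law to $N(0,V^\star/2)$.

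Since $d'>0$, there is $y_0$ such that

$$Q\Big(\frac{x-y-b}{\sqrt{V^\star/2+d'}}\Big)>Q\Big(\frac{x-y}{\sqrt{V^\star/2}}\Big)\qquad\text{for all }y<y_0.$$

Let the analyst use $\xi=1$ if $Y_n<y_0$, and $\xi=0$ otherwise. Always using $\xi=0$ would give $\Pr(S>nK+x\sqrt n)\to Q(z)=\delta$. The adaptive rule gives a strictly larger limit. By continuity, the limit still exceeds $\delta$ when $x$ is replaced by some $x'>x$.

The left side of (1) equals $\Pr(S-E>\varepsilon)$, and $E/\sqrt n\to0$ in probability. Thus (1) fails for $\varepsilon\le nK+(x+o(1))\sqrt n$. This contradiction, together with (3), proves the theorem. ∎
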